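\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Limits of Closed Forms for the Proximity Operator\\ of the Log-sum Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximity operator of the log-sum penalty $f$, with index $\lambda$ and scale $\epsilon$, is known explicitly. Each coordinate is zero or a root of a quadratic, and for $\sqrt{\lambda}>\epsilon$ the switch occurs at a threshold located by bisection. This paper determines how far such a formula can be taken. For an arbitrary real matrix $B$, we show that the proximity operator of $f\circ B$ can be found for all $\lambda$ and $\epsilon$ by radicals and comparisons of objective values if and only if the distinct nonzero rows of $B$, taken up to sign, fall into mutually orthogonal groups, each consisting of at most two rows or of three parallel rows. In every other case, for all but finitely many values of $\lambda/\epsilon^2$, evaluating the operator on an open set of data means solving an equation with Galois group $S_N$. Here $N\ge5$ is the number of regions of an explicit hyperplane arrangement. No value is exceptional when the rows are linearly independent. In particular, one-dimensional log-sum total variation denoising is solvable by radicals exactly up to three samples. We also prove that the scalar threshold, as a function of $\lambda/\epsilon^2$, has no finite expression in algebraic functions, solutions of linear differential equations, and generalized Lambert functions.
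\end{abstract}

\section{Introduction}
For $\epsilon>0$, the log-sum penalty of a real vector $x$ is
\[
f(x):=\sum_i\log\left(1+\frac{|x_i|}{\epsilon}\right).
\]
It is a standard nonconvex measure of sparsity \cite{CWB}. In many applications the sparse object is a linear transform of the signal, such as its differences or its frame coefficients \cite{AS,SPB}. Denoising then leads to
\begin{equation}\label{PB}\tag{P$_B$}
\min\left\{\frac1{2\lambda}\|x-z\|^2+f(Bx):x\in\R^n\right\},
\end{equation}
where $\lambda>0$ and $B$ is a real matrix. The set of minimizers is the proximity operator $\prox_{\lambda f\circ B}(z)$. Variable metric methods, and least squares with a design of full column rank, lead instead to
\begin{equation}\label{PQ}\tag{P$_Q$}
\min\left\{\frac1{2\lambda}(x-z)^\top Q(x-z)+f(x):x\in\R^n\right\}
\end{equation}
with $Q$ symmetric and positive definite.

Prater-Bennette, Shen and Tripp \cite{PST} solved the case $B=I$, as well as the composition of $f$ with the singular value map. Their nonzero values are roots of a quadratic, which had appeared as local minimizers in \cite{MA}. When $\sqrt\lambda>\epsilon$, their formula jumps away from zero at a threshold $z_*$ that is found by bisection. They also showed that iteratively reweighted $\ell_1$ minimization can miss the true solution, which is a good reason to want more formulas of this kind. Later work has treated sorted penalties \cite{GMS}, while the threshold is still computed numerically \cite{MRO}.

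Two questions remain. For which $B$ and $Q$ does an explicit solution exist, and can the bisection be replaced by a formula? We answer both.
\begin{itemize}
\item Join two distinct rows of $B$ when they are not orthogonal. Solvability by radicals extends from isolated rows to connected components with two rows or with three parallel rows. It extends to no other component, apart possibly from finitely many values of $\lambda/\epsilon^2$. Outside these values we find the exact algebraic degree and Galois group on an open set of data (Theorems~\ref{thm:degree} and \ref{thm:class}).
\item For every $\lambda$ and $\epsilon$, an irreducible block of $Q$ of size $r$ gives degree $2^r$ and group $S_{2^r}$ on an open set of data. Hence \eqref{PQ} is solvable by radicals exactly when all blocks have size at most two (Theorem~\ref{thm:Q}).
\item As a function of $\lambda/\epsilon^2$, the normalized threshold $z_*/\epsilon$ is not elementary. It still has no finite expression if integrals, hypergeometric functions, the Lambert function and the solution of Kepler's equation are allowed (Theorem~\ref{thm:threshold}).
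\end{itemize}

To our knowledge, the earlier obstructions are of a different kind. Least squares with a concave penalty is strongly NP-hard when the design matrix is part of the input \cite{CGW}, and there is no universal formula of a certain shape for the proximity operator of a sum \cite{ABC}. Neither result decides the question for a given matrix.

Galois theory was applied to optimization problems by Bajaj \cite{Bajaj}. We follow the classical route of showing that a monodromy group is generated by transpositions; see \cite{Harris,Esterov}. The closest work concerns critical points of sums of logarithms of affine functions, without a quadratic term. Varchenko \cite{Varchenko} counted them, Sanyal, Sturmfels and Vinzant \cite{SSV} studied their collisions as a linear term varies, and Kayser, Kretschmer and Telen \cite{KKT} did so as the weights vary. In \eqref{PB} the hyperplanes and weights are prescribed and may be very special, so we cannot appeal to general position. The main task is to show that two collisions never occur together along a whole hypersurface of data, for general $\lambda$. Such coincidences do occur for orthogonal rows, and they occur for special arrangements in the setting of \cite[Example~3]{SSV}.

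Section~\ref{sec:galois} computes the Galois group of the stationarity equations. Section~\ref{sec:solutions} applies the result to \eqref{PB} and \eqref{PQ}. Section~\ref{sec:threshold}, which can be read independently, treats the threshold, and Section~\ref{sec:conclusions} concludes.

\section{The Stationarity Equations}\label{sec:galois}
Subsection~\ref{sub:basic} counts the solutions of the stationarity equations and parametrizes their collisions. Subsection~\ref{sub:group} shows that collisions occur one at a time and deduces the Galois group.

\subsection{Basic Properties}\label{sub:basic}
Let $\ell_i(x)=b_i\cdot x+c_i$, $i=1,\dots,m$, be real affine functions that define distinct hyperplanes $H_i\subset\R^n$, and let $k_i>0$ be weights. The dot product is always extended bilinearly, without conjugation. Throughout this section we assume that
\begin{equation}\label{conn}\tag{C}
\text{the $b_i$ span $\R^n$ and do not split into two nonempty, mutually orthogonal families.}
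\end{equation}
Let $N$ be the number of regions into which the $H_i$ cut $\R^n$, and let $U\subset\C^n$ be the set on which no $\ell_i$ vanishes. For $\lambda\in\C^*$ and $x\in U$, put
\[
\Phi_\lambda(x):=x+\lambda\sum_i\frac{k_ib_i}{\ell_i(x)},\qquad
M(x):=\sum_i\frac{k_ib_ib_i^\top}{\ell_i(x)^2},\qquad
J(x,\lambda):=\det(I-\lambda M(x)).
\]
The stationary points of $\frac12\|x-z\|^2+\lambda\sum_ik_i\log|\ell_i(x)|$ are the real solutions of $\Phi_\lambda(x)=z$, and $I-\lambda M$ is the Jacobian matrix of $\Phi_\lambda$. Multiplying an $\ell_i$ by a nonzero real number changes neither $\Phi_\lambda$ nor $M$.

Suppose that the hyperplanes indexed by a set $T$ have a nonempty intersection $X_T$, and fix a real point $x_T\in X_T$. Let $P_T$ be the orthogonal projection onto $V_T:=\operatorname{span}\{b_i:i\in T\}$. The vector $y=P_T(x-x_T)$ satisfies $b_i\cdot y=\ell_i(x)$ for $i\in T$, and it is a fixed linear function of these values. Therefore
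\begin{equation}\label{euler}
y\cdot\Phi_\lambda(x)=y\cdot(y+x_T)+\lambda\sum_{i\in T}k_i+\lambda\sum_{i\notin T}k_i\frac{b_i\cdot y}{\ell_i(x)}.
\end{equation}

\begin{lemma}\label{lem:finite}
The map $\Psi(x,\lambda):=(\Phi_\lambda(x),\lambda)$ from $U\times\C^*$ to $\C^n\times\C^*$ is a finite flat morphism of degree $N$.
\end{lemma}
\begin{proof}
We first show that $\Psi$ is proper. Take a sequence of points whose images converge. After passing to a subsequence, $\ell_i(x)\to0$ for $i$ in some set $T$, and the other $\ell_i(x)$ stay away from zero. Suppose $T\ne\emptyset$. No linear combination of the $\ell_i$, $i\in T$, equals $1$, so $X_T\neq\emptyset$. Then $y\to0$, and \eqref{euler} gives $\lambda\sum_{i\in T}k_i\to0$, which is false. Hence $T=\emptyset$. It follows that $x-\Phi_\lambda(x)$ is bounded, and a subsequence converges in $U\times\C^*$.

A proper morphism of affine varieties is finite, and a finite morphism between smooth irreducible varieties of equal dimension is flat. It thus suffices to count one fiber. Take $\lambda=-1$ and $z$ real. If $\Phi_{-1}(x)=z$, then
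\[
0=\im x\cdot\im\Phi_{-1}(x)=\|\im x\|^2+\sum_ik_i\frac{(b_i\cdot\im x)^2}{|\ell_i(x)|^2},
\]
so $x$ is real. On each region, $\frac12\|x-z\|^2-\sum_ik_i\log|\ell_i(x)|$ has a positive definite Hessian and tends to $+\infty$ at the boundary and at infinity. Each region therefore contains exactly one solution, and that solution is simple.
\end{proof}

The counting argument is the electrostatic one used in \cite{Varchenko}.

Solutions collide on the hypersurface $Z:=\{J=0\}\subset U\times\C^*$. The model is the scalar equation $x+\tau^2/x=z$, which has the double root $x=\tau$ at $z=2\tau$. We now construct such a collision near each hyperplane.

Fix an index $j$. After a rigid motion and a rescaling, $\ell_j(x)=x_1$ and $b_j=e:=(1,0,\dots,0)$. Let $w=(0,w_2,\dots,w_n)$, where $w_2,\dots,w_n$ are indeterminates, and set $\lambda=\tau^2/k_j$ with a further indeterminate $\tau$. Let $\F$ be the field of Puiseux series in $\tau$ over the algebraic closure of $\C(w)$. This field is algebraically closed, and the derivations $\partial/\partial w_a$ act on it coefficientwise. We write $\ord$ for the order in $\tau$. The order of a vector is the least order of its entries.

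\begin{lemma}\label{lem:fold}
There are power series $x,v\in\R(w)[[\tau]]^n$ and $\zeta\in\R(w)[[\tau]]$ such that
\begin{equation}\label{fold}
\Phi_\lambda(x)=z:=w+\zeta e,\qquad v=\lambda M(x)v,\qquad e\cdot v=1,
\end{equation}
and
\[
x=w+\tau e+O(\tau^2),\qquad v=e+O(\tau^2),\qquad \zeta=2\tau+O(\tau^2).
\]
Moreover, $v\cdot\partial z/\partial w_a=0$ for $a=2,\dots,n$. Equivalently, $v=e-\nabla_w\zeta$.
\end{lemma}
\begin{proof}
Write $x=\omega+\tau\rho e$ and $v=e+\eta$ with $\omega,\eta\perp e$. Let $b_i^\perp$ be the component of $b_i$ orthogonal to $e$. Apart from the equation that defines $\zeta$, the system \eqref{fold} reads
\begin{equation}\label{hensel}
\omega+\lambda\sum_{i\ne j}\frac{k_ib_i^\perp}{\ell_i(x)}=w,\qquad
e+\eta=\rho^{-2}e+\lambda\sum_{i\ne j}\frac{k_i(b_i\cdot v)b_i}{\ell_i(x)^2}.
\end{equation}
At $\tau=0$ it has the solution $(\omega,\rho,\eta)=(w,1,0)$, at which its Jacobian matrix is invertible. By the formal implicit function theorem this solution lifts to a power series. The corrections are $O(\tau^2)$, since both sums carry the factor $\lambda$. Then $\zeta=\tau\rho+\tau/\rho+O(\tau^2)$. Finally, $\partial z/\partial w_a=(I-\lambda M(x))\,\partial x/\partial w_a$, and $v$ lies in the kernel of this symmetric matrix.
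\end{proof}

These local collisions account for all of $Z$.

\begin{lemma}\label{lem:components}
Each irreducible component of $Z$ has as a generic point the pair $(x,\lambda)$ of Lemma~\ref{lem:fold}, for some $j$. The gradient $\nabla_xJ$ vanishes identically on no component.
\end{lemma}
\begin{proof}
The polynomial $\chi(\mu)=\det(\mu I-M(x))$ is monic over the coordinate ring of $U$, which is a unique factorization domain. Through $\mu=1/\lambda$, a component of $Z$ corresponds to a monic irreducible factor $\chi_1$ of $\chi$.

The lower coefficients of $\chi_1$ are elementary symmetric functions of some eigenvalues of $M(x)$. They therefore tend to zero at infinity along almost every ray. If they were all polynomials, they would vanish, and $\det M$ would be identically zero. This is impossible, because $M$ is positive definite at real points. So a coefficient of $\chi_1$ has a pole along some $H_j$.

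The polar part of $M$ along $H_j$ is $k_jee^\top/x_1^2$, which has rank one. Thus every coefficient of $\chi$ has a pole of order at most two there, and the trace has a pole of order exactly two. By the Newton polygon, exactly one root of $\chi$, counted with multiplicity, has a pole along $H_j$. Hence $\chi_1$ is a simple factor, and no other factor has a coefficient with a pole along $H_j$.

Now take the point of Lemma~\ref{lem:fold} for this $j$. The eigenvalue $1/\lambda$ of $M(x)$ has negative order, so it is a root of $\chi_1$. The entries of $x=w+\tau e+O(\tau^2)$ are algebraically independent over $\C$, so the point is generic on the component. Since $\chi_1$ is simple, $dJ\neq0$ at this point. If $\nabla_xJ$ vanished there, then $\lambda$ would be constant on the component, whereas $\lambda=\tau^2/k_j$.
\end{proof}

\subsection{The Galois Group}\label{sub:group}
We keep $j$, $x$, $v$ and $z$ as in Lemma~\ref{lem:fold}, and put $\beta_i:=b_i\cdot e$. The vector $v$ starts in the direction $e$ and spreads to other directions at higher orders in $\tau$. The next lemma shows that cancellation cannot delay this spreading by much. A second collision will turn out to require a longer delay.

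For a nonzero real vector $\nu\perp e$, define
\[
d(\nu):=\min\{\ord(b_i\cdot v):b_i\cdot\nu\ne0\}.
\]

\begin{lemma}\label{lem:spread}
For every such $\nu$, we have $d(\nu)<\infty$ and $\ord(\nu\cdot v)\le d(\nu)+3$.
\end{lemma}
\begin{proof}
Assume first that $d:=d(\nu)$ is finite, and suppose that $\ord(\nu\cdot v)\ge d+4$. Let $\mathcal I=\{i:b_i\cdot\nu\ne0\}$, which does not contain $j$. Rescale the $\ell_i$ so that $b_i\cdot\nu=1$ for $i\in\mathcal I$. Taking the dot product of $v=\lambda M(x)v$ with $\nu$ gives
\begin{equation}\label{cancel}
\sum_{i\in\mathcal I}k_i\frac{b_i\cdot v}{\ell_i(x)^2}=O(\tau^{d+2}),
\qquad\text{where}\quad \ell_i(x)=\ell_i(w)+\tau\beta_i+O(\tau^2).
\end{equation}

Case (i): $d=0$. We have $b_i\cdot v=\beta_i+O(\tau^2)$, and $\beta_i\neq0$ for some $i\in\mathcal I$. The coefficient of $\tau$ in \eqref{cancel} gives $\sum_{i\in\mathcal I}k_i\beta_i^2/\ell_i(w)^3=0$. Replacing $w$ by $w+t\nu$ replaces each $\ell_i(w)$ by $\ell_i(w)+t$. For real $w$ and large $t$ the sum is then positive, a contradiction.

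Case (ii): $d>0$. Now $\beta_i=0$ for all $i\in\mathcal I$. These $\ell_i$ do not involve $x_1$, so the functions $\ell_i(w)$, $i\in\mathcal I$, are distinct. Let $\varphi_i(w)$ be the coefficient of $\tau^d$ in $b_i\cdot v$. Since $v=e-\nabla_w\zeta$, the directional derivatives in $w$ satisfy
\[
\partial_\nu(b_i\cdot v)=\partial_{b_i}(\nu\cdot v)=O(\tau^{d+4}).
\]
Hence $\varphi_i(w+t\nu)=\varphi_i(w)$. The coefficient of $\tau^d$ in \eqref{cancel}, evaluated at $w+t\nu$, gives
\[
\sum_{i\in\mathcal I}\frac{k_i\varphi_i(w)}{(\ell_i(w)+t)^2}=0
\]
identically in $t$. The poles are distinct, so every $\varphi_i$ vanishes. This contradicts the definition of $d$.

It remains to prove finiteness. Let $W=\{\nu\in\R^n:\nu\cdot v=0\}$. The constant term of $v$ shows that $W\perp e$. By the part already proved, $d(\nu)=\infty$ for every nonzero $\nu\in W$. In other words, each $b_i$ that is not orthogonal to $W$ belongs to $W$. Since $b_j\perp W$, condition \eqref{conn} forces all $b_i$ to be orthogonal to $W$, and so $W=\{0\}$. Thus no $b_i\cdot v$ is zero. As the $b_i$ span $\R^n$, the minimum defining $d(\nu)$ is over a nonempty set and is finite.
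\end{proof}

\begin{proposition}\label{prop:unique}
Let $x'\in\F^n$ have all $\ell_i(x')\neq0$. If $\Phi_\lambda(x')=z$ and $J(x',\lambda)=0$, then $x'=x$.
\end{proposition}
\begin{proof}
Differentiating $\Phi_\lambda(x')=z$ shows that the range of $I-\lambda M(x')$ contains the $n-1$ independent vectors $\partial z/\partial w_a$. The matrix is singular, so these vectors span its range. It is also symmetric, so $v$ lies in its kernel by Lemma~\ref{lem:fold}. With $p_i:=\lambda/\ell_i(x')$, we therefore have
\begin{equation}\label{partner}
x'+\sum_ik_ip_ib_i=z,\qquad \lambda v=\sum_ik_ip_i^2(b_i\cdot v)b_i.
\end{equation}
A bar will denote the constant term of a series of nonnegative order.

\emph{Step 1: all $p_i$ have nonnegative order.} Suppose that the least order is $-\gamma<0$, attained on the index set $T$. Then $\ord\ell_i(x')=\gamma+2$ for $i\in T$. Hence $X_T\ne\emptyset$, and $y=P_T(x'-x_T)$ has order at least $\gamma+2$. In \eqref{euler}, applied to $x'$, the term $\lambda\sum_{i\in T}k_i$ has order two and every other term has larger order. This is impossible.

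By \eqref{partner}, $\ord x'\ge0$ as well, so $0\le\ord\ell_i(x')\le2$ for all $i$. From now on let
\[
S:=\{i:\ord\ell_i(x')>0\},\qquad T:=\{i:\ord\ell_i(x')=2\}=\{i:\bar p_i\neq0\}.
\]
We have $\bar x'\in X_T$ and $w-\bar x'=\sum_{i\in T}k_i\bar p_ib_i$. Hence $\bar x'$ is the orthogonal projection of $w$ onto $X_T$, and
\begin{equation}\label{limit}
\sum_{i\in T}k_i\bar p_ib_i=P_T(w-x_T).
\end{equation}
If $T$ is empty, then $X_T$ is the whole space and $P_T=0$.

\emph{Step 2: $A:=\sum_{i\in T}k_i\bar p_i^{\,2}b_ib_i^\top$ is invertible on $V_T$, and $e\perp V_T$.} The vector $y=P_T(x'-x_T)/\lambda$ has nonnegative order, and $\bar p_i=1/(b_i\cdot\bar y)$ for $i\in T$. The entries of $\bar y$ are algebraic functions of $w$. Evaluate a branch of them at a general real $w$. The right side of \eqref{limit} is then real. Taking imaginary parts, and then the dot product with $\im\bar y$, gives
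\[
\sum_{i\in T}k_i\frac{(b_i\cdot\im\bar y)^2}{|b_i\cdot\bar y|^2}=0.
\]
So the $\bar p_i$, $i\in T$, are real and nonzero at this $w$, and $A$ is positive definite on $V_T$ there. Its determinant on $V_T$ is therefore a nonzero algebraic function. The constant term of the second equation in \eqref{partner} is $0=Ae=AP_Te$. Hence $P_Te=0$.

\emph{Step 3: $S=T\cup\{j\}$.} Since $e\perp V_T$, we have $j\notin T$, and the projection onto $X_T$ maps $H_j$ onto $X_T\cap H_j$. So $\bar x'$ is a generic point of $X_T\cap H_j$. It follows that $j\in S$ and that every $\ell_i$ with $i\in S$ vanishes on $X_T\cap H_j$. Such an $\ell_i$ equals $\beta_i\ell_j$ plus a linear combination of the $\ell_t$, $t\in T$.

Put $s=\ell_j(x')$, and write $\sim$ for equality of leading terms. For $i\in S\setminus T$ we have $\ord\ell_i(x')<2$, so $\beta_i\ne0$ and $\ell_i(x')\sim\beta_is$. Let $k=\sum_{i\in S\setminus T}k_i$, and take first coordinates in $v=\lambda M(x')v$ and in $\Phi_\lambda(x')=z$. Indices in $T$ contribute nothing, and indices outside $S$ contribute $O(\tau^2)$. We obtain
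\[
1\sim\frac{\lambda k}{s^2},\qquad \zeta\sim s+\frac{\lambda k}{s}\sim2s.
\]
Since $\zeta\sim2\tau$ and $\lambda=\tau^2/k_j$, this gives $s\sim\tau$ and $k=k_j$. The weights are positive, so $S\setminus T=\{j\}$.

\emph{Step 4: $T$ is empty.} Suppose not. Choose a nonzero real $\nu\in V_T$ such that $b_i\cdot\nu\ne0$ whenever $P_Tb_i\neq0$. By Step 2, $\nu\perp e$. Apply $P_T$ to the second equation in \eqref{partner}. The term $i=j$ drops out, and Step 3 gives
\[
\Bigl(\lambda I-\sum_{i\in T}k_ip_i^2b_ib_i^\top\Bigr)P_Tv=\sum_{i\notin S}k_ip_i^2(b_i\cdot v)P_Tb_i.
\]
The operator on the left has constant term $-A$, which is invertible on $V_T$. Each $p_i^2$ on the right has order four. Hence $\ord(\nu\cdot v)\ge\ord(P_Tv)\ge d(\nu)+4$, contrary to Lemma~\ref{lem:spread}.

We conclude that $\bar x'=w$ and $x_1'\sim\tau$. Thus $(x',v)$ gives a solution of \eqref{hensel} with constant term $(w,1,0)$. Such a solution is unique by Hensel's lemma, so $x'=x$.
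\end{proof}

We can now identify the group. The Galois group of an algebraic function, or of a finite extension, means that of its Galois closure.

\begin{theorem}\label{thm:galois}
Assume \eqref{conn}. For all but finitely many $\lambda\in\C^*$, the extension $\C(x)/\C(z)$ defined by $z=\Phi_\lambda(x)$ has degree $N$ and Galois group $S_N$, and it is generated by $a\cdot x$ for every nonzero $a\in\R^n$. If the hyperplanes $H_i$ have a common point, this holds for every $\lambda\in\C^*$.
\end{theorem}
\begin{proof}
Let $Z'$ consist of the points of $Z$ at which $\nabla_xJ=0$, together with those that share their image under $\Psi$ with another point of $Z$. This set is constructible. By Lemma~\ref{lem:components} and Proposition~\ref{prop:unique}, it contains the generic point of no component of $Z$, so $\dim Z'\le n-1$. For all but finitely many $\lambda$, the slice of $Z'$ at $\lambda$ therefore has dimension at most $n-2$, and is empty if $n=1$. Fix such a $\lambda$.

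By Lemma~\ref{lem:finite}, the critical values of $\Phi_\lambda$ form a hypersurface $\Delta$, and $\Phi_\lambda$ is a covering of degree $N$ over $\C^n\setminus\Delta$. A general point of any component of $\Delta$ has exactly one critical preimage, and $J$ vanishes to first order there. Near this preimage the map has the local form $(t,u)\mapsto(t^r,u)$, whose Jacobian vanishes to order $r-1$. So $r=2$, and a small loop around the component acts on the fiber as a transposition.

Such loops generate the fundamental group of $\C^n\setminus\Delta$. The monodromy group is transitive because $U\setminus\Phi_\lambda^{-1}(\Delta)$ is connected. A transitive group generated by transpositions is the full symmetric group, and the monodromy group equals the Galois group \cite{Harris}.

Since $S_{N-1}$ is maximal in $S_N$, the element $a\cdot x$ either generates the extension or lies in $\C(z)$. In the second case it is a polynomial $\varphi(z)$, being integral over $\C[z]$. As $z\to\infty$ along almost any real ray, there is a solution $x=z+o(1)$, and hence $\varphi(z)=a\cdot z$. Then $\sum_ik_i(a\cdot b_i)/\ell_i(x)=0$ identically. The poles are distinct, so $a\cdot b_i=0$ for all $i$, and $a=0$.

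If the hyperplanes have a common point, take it as the origin. Then $\Phi_{c^2\lambda}(cx)=c\,\Phi_\lambda(x)$ for $c\in\C^*$, so the conclusion for one $\lambda$ implies it for all.
\end{proof}

\section{Solutions to Optimization Problems \eqref{PB} and \eqref{PQ}}\label{sec:solutions}
Delete the zero rows of $B$ and identify rows that agree up to sign. Call the remaining rows $b_1,\dots,b_m$, and let $k_i$ be their multiplicities. The \emph{graph of $B$} joins $i$ and $i'$ when $b_i\cdot b_{i'}\ne0$. Different connected components span orthogonal subspaces. Problem \eqref{PB} splits into independent problems on these subspaces, and it leaves the projection of $z$ onto $\ker B$ unchanged. We call a component \emph{small} if it has at most two rows or consists of three parallel rows.

A sign vector $\sigma\in\{\pm1\}^m$ is \emph{feasible} if the cone $C_\sigma=\{x:\sigma_ib_i\cdot x>0\text{ for all }i\}$ is nonempty. On this cone, the stationarity equation of \eqref{PB} is $\Phi_\lambda(x)=z$ for the affine functions
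\begin{equation}\label{arr}
\ell_i(x)=\epsilon+\sigma_ib_i\cdot x.
\end{equation}
Their zero sets are distinct, since the vectors $\sigma_ib_i$ are distinct. For a component $\Gamma$, let $N(\Gamma,\sigma)$ be the number of regions cut out by the hyperplanes $\ell_i=0$, $i\in\Gamma$. We first check that the stationary points in question include global minimizers.

\begin{lemma}\label{lem:open}
For all $\lambda,\epsilon>0$ and every feasible $\sigma$, there is an open ball $\Omega_\sigma\subset\R^n$ on which \eqref{PB} has a unique solution $x(z)$. This solution is analytic in $z$, lies in $C_\sigma$, and satisfies $\Phi_\lambda(x(z))=z$.
\end{lemma}
\begin{proof}
Let $L$ be a Lipschitz constant of $f\circ B$. Comparison with the point $z$ shows that every minimizer satisfies $\|x-z\|\le2\lambda L$. If all $\sigma_ib_i\cdot z$ are large, then this ball lies in $C_\sigma$, and $I-\lambda M$ is positive definite on it. The minimizer is then unique and stationary. It is analytic by the inverse function theorem.
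\end{proof}

\begin{theorem}\label{thm:degree}
For every real matrix $B$ there is a finite set $E_B\subset(0,\infty)$ with the following property. Let $\lambda/\epsilon^2\notin E_B$, let $\sigma$ be feasible, and let $i$ belong to the component $\Gamma$. Then $b_i\cdot x(z)$ is, on $\Omega_\sigma$, an algebraic function over $\C(z)$ of degree $N=N(\Gamma,\sigma)$ with Galois group $S_N$. If $b_1,\dots,b_m$ are linearly independent, then $E_B$ can be taken empty and $N=2^{|\Gamma|}$.
\end{theorem}
\begin{proof}
Dividing $x$ and $z$ by $\epsilon$ replaces $(\lambda,\epsilon)$ by $(\lambda/\epsilon^2,1)$. On the span of $\Gamma$, the functions \eqref{arr} with $i\in\Gamma$ satisfy \eqref{conn}. Apply Theorem~\ref{thm:galois} and Lemma~\ref{lem:open} to each of the finitely many pairs $(\Gamma,\sigma)$. The remaining coordinates of $z$ are independent variables, and adjoining them changes neither the degree nor the group. If the rows are independent, then the hyperplanes of $\Gamma$ have a common point and cut out $2^{|\Gamma|}$ regions.
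\end{proof}

To turn this into a statement about formulas, consider chains $\C(z)=K_0\subset\dots\subset K_r$ of fields of meromorphic functions on a complex domain, with $K_{i+1}=K_i(\theta)$. We allow $\theta$ to be
\begin{itemize}
\item a radical or the exponential of an element of $K_i$;
\item a function whose partial derivatives lie in $K_i$, such as a logarithm;
\item a root of a polynomial of degree less than $N$ over $K_i$.
\end{itemize}
An analytic function is \emph{expressible below degree $N$} if, on some open set, it belongs to the last field of such a chain. The next lemma is classical (see \cite{Khovanskii}), and we include its short proof.

\begin{lemma}\label{lem:tower}
An algebraic function of degree $N\ge5$ with Galois group $S_N$ is not expressible below degree $N$.
\end{lemma}
\begin{proof}
Let $G_i$ be the Galois group over $K_i$ of the function's minimal polynomial over $K_0$. We show inductively that $G_i$ contains the alternating group $A_N$. The polynomial then has no root in any $K_i$.

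Each $K_i$ is closed under differentiation. A transcendental $\theta$ leaves the group unchanged, so let $\theta$ be algebraic of degree $d$ over $K_i$. If its derivatives lie in $K_i$, then $\theta-\operatorname{Tr}(\theta)/d$ is constant, so $\theta\in K_i$. If it is an exponential, then $\theta^d/\operatorname{Norm}(\theta)$ is constant, so $\theta$ is a radical. Adjoining a radical replaces $G_i$ by a normal subgroup with cyclic quotient, which still contains the perfect group $A_N$. Finally, if $d<N$, then $G_{i+1}$ has index less than $N$ in $G_i$, and $A_N$ has no proper subgroup of index less than $N$.
\end{proof}

\begin{theorem}\label{thm:class}
Let $B$ be a real matrix.
\begin{enumerate}[(i)]
\item Suppose that every component of the graph of $B$ is small. Then, for all $\lambda,\epsilon>0$ and all $z$, the solutions of \eqref{PB} are found by solving equations of degree at most four and comparing the objective at finitely many points.
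\item Suppose that a component $\Gamma$ is not small, and that $\lambda/\epsilon^2\notin E_B$. Then $N(\Gamma,\sigma)\ge5$ for every feasible $\sigma$. For $i\in\Gamma$, the function $b_i\cdot x(z)$ on $\Omega_\sigma$ is not expressible below degree $N(\Gamma,\sigma)$. In particular, it is not expressible by radicals.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) It suffices to treat one component on its span. If the span is a line, then a minimizer is zero or solves $\Phi_\lambda(x)=z$ for one of two sign vectors, with $N=|\Gamma|+1\le4$. Otherwise the component has two independent rows. A minimizer is then zero, or is stationary on one of the rays where exactly one $b_i\cdot x$ vanishes, or is stationary in one of four open cones. The rays give $N=2$ and the cones give $N=4$. By Lemma~\ref{lem:finite}, each coordinate of a stationary point is a root of its characteristic polynomial, which is monic of degree $N$ with coefficients polynomial in $z$. The real roots give a finite list of candidates that contains all minimizers.

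(ii) If the rows of $\Gamma$ are parallel, then $N=|\Gamma|+1\ge5$. Otherwise two nonparallel hyperplanes cut out four regions. A third hyperplane crosses at least one of the two and so splits at least two regions, which gives $N\ge6$. Now apply Theorem~\ref{thm:degree} and Lemma~\ref{lem:tower}.
\end{proof}

For example, let $B$ take the successive differences of a signal of length $n\ge2$. Its rows are independent and its graph is a path. The degree is $2^{n-1}$ for all $\lambda$ and $\epsilon$, so radicals suffice exactly when $n\le3$. This includes the parameter range in which the objective is convex \cite{SPB}.

For an example with dependent rows, let $B$ take all pairwise differences. The hyperplanes \eqref{arr} then form the Linial arrangement, which has $2^{-n}\sum_{k=0}^n\binom nk(k+1)^{n-1}$ regions \cite{PS}. Outside the finite set $E_B$, fusing three numbers already gives the group $S_7$, and fusing four gives $S_{36}$.

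We turn to \eqref{PQ}. The \emph{blocks} of $Q$ are the connected components of the graph of its nonzero off-diagonal entries.

\begin{theorem}\label{thm:Q}
Let $Q$ be symmetric and positive definite, and let $\lambda,\epsilon>0$. On a nonempty open set of data $z$, problem \eqref{PQ} has a unique solution, and each of its coordinates in a block of size $r$ has degree $2^r$ and Galois group $S_{2^r}$. If $r\ge3$, that coordinate is not expressible below degree $2^r$. If all blocks have size at most two, then \eqref{PQ} is solved for every $z$ by radicals and finitely many comparisons of objective values.
\end{theorem}
\begin{proof}
In the variable $\xi=Q^{1/2}x$, problem \eqref{PQ} is \eqref{PB} with $B=Q^{-1/2}$ and data $Q^{1/2}z$. The entries of $B\xi$ are the coordinates of $x$. The rows of $B$ are independent, and their Gram matrix $Q^{-1}$ has the same blocks as $Q$. The claims follow from Theorems~\ref{thm:degree} and \ref{thm:class}.
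\end{proof}

Thus a rank-one term $uu^\top$ with three nonzero entries in $u$, however small, destroys solvability by radicals when it is added to the identity metric.

\section{The Threshold Has No Closed Form}\label{sec:threshold}
We return to the scalar problem. By scaling we may take $\epsilon=1$, and we write $\kappa=\lambda>1$. By \cite[Proposition~2]{PST} and its proof, there is exactly one $z_*>0$ at which $\frac1{2\kappa}(x-z_*)^2+\log(1+|x|)$ has two minimizers. They are $0$ and $u-1$, where $u>\sqrt\kappa$. Stationarity at $u-1$ and equality of the two values give
\begin{equation}\label{tie}
z_*=u-1+\frac\kappa u,\qquad \log u=R(u):=1-\frac1u+\frac{(u-1)^2}{2\kappa}.
\end{equation}
The $u$-derivative of $\log u-R(u)$ is $(u-1)(\kappa-u^2)/(\kappa u^2)$, which is negative for $u>\sqrt\kappa$. So $u$ and $z_*$ are analytic in $\kappa$. In this section a prime denotes $d/d\kappa$.

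We say that a function of $\kappa$ has a \emph{closed form} if, on some disc, it belongs to the last member of a chain $\C(\kappa)=K_0\subset\dots\subset K_r$ of differential fields of meromorphic functions, where each step is of one of the following types.
\begin{enumerate}[(a)]
\item $K_{i+1}$ is a finite algebraic extension of $K_i$.
\item $K_{i+1}$ is generated over $K_i$, as a differential field, by a fundamental system of solutions of a homogeneous linear differential equation with coefficients in $K_i$.
\item $K_{i+1}=K_i(\theta)$, where $\exp(\beta(\theta))=\alpha(\theta)$ for rational functions $\alpha,\beta$ over $K_i$, and $\beta$ has degree one or two as a rational map.
\end{enumerate}
Type (b) covers exponentials, logarithms and indefinite integrals, as well as Bessel, error and hypergeometric functions of earlier expressions. Type (c) with $\beta(\theta)=\theta$ covers every branch of the Lambert function and its generalizations in \cite{MB}. With $\beta$ of degree two, it covers Kepler's equation $t-c\sin t=h$ through $\theta=\exp(\mathrm{i}t)$.

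We use the method of differential forms due to Ax and Rosenlicht \cite{Ax,Ros76}. The use of differential algebra to rule out explicit solutions of transcendental equations goes back to Liouville; see \cite{Ros69}, and \cite{BCDJ} for the Lambert function itself.

All fields below lie in an algebraic closure of the field of meromorphic functions on the disc, so their constants are $\C$. Let $K$ be an algebraically closed differential subfield that contains $\C(\kappa)$. Let $E$ be a differential field that is finitely generated as a field over $K$, and let $d:E\to\Omega_{E/K}$ be the universal $K$-derivation. The first lemma is standard.

\begin{lemma}\label{lem:ax}
Let $a_i\in E^*$ and $h_i\in E$ satisfy $a_i'/a_i=h_i'$ for $i=1,\dots,m$. If $E$ has transcendence degree less than $m$ over $K$, then there are $c_i\in\C$, not all zero, with
\[
\sum_ic_i\frac{da_i}{a_i}=0\qquad\text{and}\qquad\sum_ic_ih_i\in K.
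\]
\end{lemma}
\begin{proof}
The derivation induces an additive operator $D$ on $\Omega_{E/K}$ with $D(a\,dh)=a'\,dh+a\,d(h')$ \cite{Ax,Ros76}. The forms $\omega_i=da_i/a_i-dh_i$ satisfy $D\omega_i=d(a_i'/a_i-h_i')=0$. They are linearly dependent over $E$, because $\dim_E\Omega_{E/K}<m$. Take a shortest relation $\sum_ic_i\omega_i=0$ with one coefficient equal to $1$. Applying $D$ gives a shorter relation, so all $c_i'=0$.

Put $h=\sum_ic_ih_i$, so that $dh=\sum_ic_i\,da_i/a_i$. On a normal projective model of $E/K$, the right side has at most a simple pole along each prime divisor. A pole of $h$ would give $dh$ a pole of order at least two. So $h$ has no poles, and $h\in K$.
\end{proof}

The next lemma is modeled on an independence result of Rosenlicht \cite{Ros74} for autonomous equations.

\begin{lemma}\label{lem:indep}
Distinct solutions $u_1,\dots,u_m\notin K$ of the equation $y'/y=(R(y))'$ are algebraically independent over $K$.
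\end{lemma}
\begin{proof}
For $y\notin K$, the equation is equivalent to $y'=y^2(y-1)/(2\kappa(y^2-\kappa))$. Hence $E=K(u_1,\dots,u_m)$ is a differential field. Suppose that $u_1,\dots,u_m$ is a minimal dependent family, so that $m\ge2$. Up to a factor, the $du_i$ then satisfy exactly one linear relation over $E$, and all its coefficients are nonzero. Lemma~\ref{lem:ax} gives
\[
\sum_ic_i\frac{du_i}{u_i}=0,\qquad\sum_ic_iG(u_i)\frac{du_i}{u_i}=0,
\qquad\text{where}\quad G(y):=y\frac{\partial R}{\partial y}=\frac1y-\frac y\kappa+\frac{y^2}\kappa.
\]
Thus all $c_i$ are nonzero and all $G(u_i)$ are equal. In particular $u_1$ and $u_2$ are dependent, so $m=2$.

Let $\delta$ be the $K$-derivation of $E$ with $\delta u_1=u_1$. Then $\delta u_2=\rho u_2$, where $\rho=-c_1/c_2\neq0$. The three terms of $G(u_1)$ are eigenvectors of $\delta$ with eigenvalues $-1,1,2$. Those of $G(u_2)$ have eigenvalues $-\rho,\rho,2\rho$. Since $G(u_1)=G(u_2)$, these two sets coincide, and comparing their sums gives $\rho=1$. The terms with eigenvalue $1$ now give $u_1=u_2$, a contradiction.
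\end{proof}

\begin{theorem}\label{thm:threshold}
The function $\lambda/\epsilon^2\mapsto z_*/\epsilon$ has a closed form, in the sense of (a)--(c), on no subinterval of $(1,\infty)$.
\end{theorem}
\begin{proof}
The function $u$ is transcendental over $\C(\kappa)$. Otherwise both $u$ and $\log u$ would be algebraic by \eqref{tie}. Then $u$ would be a constant greater than $1$, which \eqref{tie} excludes.

Suppose that $z_*$ has a closed form. By \eqref{tie}, $u$ is algebraic over $K_r$. Choose $i$ such that $u$ is transcendental over $K_i$ and algebraic over $L:=K_{i+1}$. Let $K$ be the algebraic closure of $K_i$. The step from $K_i$ to $L$ cannot be of type (a).

Suppose that it is of type (b). Then $L/K_i$ is a Picard--Vessiot extension. It has finite transcendence degree, and $K_i$ is the fixed field of its group of differential automorphisms \cite[Chapter~1]{vdPS}. By Lemma~\ref{lem:indep}, the algebraic closure of $L$ contains only finitely many solutions of $y'/y=(R(y))'$ outside $K$, and $u$ is one of them. Each differential automorphism of $L/K_i$ extends to this closure and permutes these solutions. The coefficients of the minimal polynomial of $u$ over $L$ therefore have finite orbits, so they are algebraic over $K_i$. Hence $u\in K$, a contradiction.

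Suppose that the step is of type (c). Then $\theta\notin K$, and $E=K(\theta,u)$ has transcendence degree one over $K$. Apply Lemma~\ref{lem:ax} to the pairs $(u,R(u))$ and $(\alpha(\theta),\beta(\theta))$. We get
\[
c_1R(u)+c_2\beta(\theta)\in K,\qquad c_1\frac{du}{u}+c_2\frac{d\alpha(\theta)}{\alpha(\theta)}=0.
\]
Neither $R(u)$ nor $\beta(\theta)$ lies in $K$. So $c_1c_2\ne0$, and $F:=K(R(u))$ equals $K(\beta(\theta))$. Taking residues at a zero of $u$ shows that $c_2/c_1$ is rational. Consequently $u^p\alpha(\theta)^q\in K$ for some integers $p>0$ and $q$, and $u^p\in K(\theta)$.

The field $F(u^p)$ lies in $K(\theta)$, which has degree at most two over $F$. It also lies in $K(u)$, which has degree $\deg R=3$ over $F$. Hence $u^p\in F$. But $R$ has poles at both $u=0$ and $u=\infty$, so every rational function of $R$ takes the same value at these two points. The function $u^p$ does not, and this contradiction completes the proof.
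\end{proof}

The degree bound in (c) is sharp, since \eqref{tie} is an equation of that type with $\beta=R$ of degree three. Theorem~\ref{thm:threshold} concerns the threshold itself. The scalar operator can still be evaluated at a given $z$ without knowing $z_*$, by comparing two objective values.

\section{Conclusions}\label{sec:conclusions}
The solvability by radicals found in \cite{PST} extends to orthogonal sums of pairs of rows and of parallel triples. For any other matrix, and for all but finitely many values of $\lambda/\epsilon^2$, the solution on an open set of data has a full symmetric Galois group of degree at least five. For $n$ coupled coordinates in a positive definite metric, the degree is $2^n$ for every choice of parameters. The scalar threshold has no closed form in the broad sense of Section~\ref{sec:threshold}. These results concern finite exact formulas, and they do not limit series expansions or numerical approximation. We do not know whether the exceptional set $E_B$ can also be taken empty when the rows of $B$ are dependent.

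\end{document}
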